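# Stabilization Over Unknown Action-Dependent Markov Channels: Universal Retransmission Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports the state of a noisy scalar linear plant to a fixed model-based controller. The link is a finite Markov packet-drop channel with an arbitrary hidden initial state, and its transitions depend on whether the sensor transmits. We ask how much instability can be tolerated, in second moment, when the sensor does not know the channel. Let $a_*$ be the critical plant gain for a sensor that knows it. For two-state channels, one explicit schedule stabilizes every gain below $a_*^{1/3}$. No policy, including one that learns, guarantees a larger power of $a_*$ on all such channels. With three or more states, no positive power can be guaranteed. Nevertheless, a single schedule attains $\log a_*$ on every $n$-state channel up to a factor that, for fixed $n$, is polylogarithmic in $1/\log a_*$. The least possible degree of this factor lies between $\lfloor (n-1)/2\rfloor$ and $O(n^3)$.

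## I. Introduction

When transmissions do not affect a channel, a sensor that cares only about stability needs no channel model, since it can transmit on every timestep. This is no longer so when transmissions change the channel. Some channels recover only during silence, while others work only under sustained use. In this paper, we determine how much a sensor loses by not knowing which channel it faces.

*Literature Review:* Channels whose quality depends on their use are studied in [2] and surveyed in [3]. We adopt the model of Bose and Tallapragada [1]. Their event-triggered policy is computed from the channel matrices. Once triggered, it transmits until a packet arrives, and it therefore requires $a^2\rho(\mathbf P_1\mathbf E)<1$. For known action-independent Markov channels, [4] expresses a stability threshold through the least growth rate of matrix products. Our known-channel benchmark is of that type. Unknown channels are treated by statistical testing in [5] and by bandit algorithms in [6], in both cases without action-dependent dynamics.

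Our methods have precedents outside control. Luby, Sinclair and Zuckerman [7] showed that universal restart strategies for randomized algorithms lose a logarithmic factor, and we borrow their idea of competing time scales. Brody and Verbin [8] and Steinberger [9] proved that read-once branching programs of constant width cannot detect a coin bias below an inverse polylogarithm of their length. Our Lemma V.2 is a version of that fact for Markov kernels. For $2\times2$ matrices, we adapt the symmetrization that Laskawiec [10] used for maximal growth rates, together with the antinorm viewpoint of [11].

*Contributions:* The first contribution is the cube-root law for two-state channels, with a matching converse as $a_*\to1$. It rests on an inequality for products of two nonnegative $2\times 2$ matrices. The second is a schedule that uses no information about the plant or the channel, not even the number of states $n$, and whose loss is polylogarithmic for each fixed $n$. The third is a proof that logarithmic losses are unavoidable for $n\ge3$, with a degree that grows with $n$. We know of no earlier guarantees of this kind for action-dependent channels. The results concern which plants can be stabilized. We do not optimize the ultimate bound or the transmission fraction.

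*Notation:* We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the largest absolute column sum, $\mathbf 1$ for the vector of ones and $\boldsymbol\delta_i$ for the $i$th unit vector. Logarithms are natural and $(y)^+=\max\{y,0\}$. A *word* $\sigma$ is a finite binary string, with length $|\sigma|$. A *schedule* $w$ is an infinite binary string, and $w[k]$ is its prefix of length $k$. Constants in $O_n(\cdot)$ depend only on $n$.

## II. System Description

This section recalls the model of [1] and states the objective.

### A. Plant and Controller Model

The plant is
$$x_{k+1}=ax_k+u_k+v_k,\qquad |a|>1,$$
where the $v_k$ are i.i.d. with mean zero and variance $M\in(0,\infty)$. We set $t_k=1$ if the sensor transmits $x_k$ and $r_k=1$ if the packet arrives. Otherwise these variables are zero. The input is $u_k=L\hat x_k^+$, with $\bar a:=a+L\in(-1,1)$. Here $\hat x_k^+=x_k$ if $r_k=1$ and $\hat x_k^+=\bar a\hat x_{k-1}^+$ otherwise. Timestep $0$ counts as a reception. The error $z_k^+:=x_k-\hat x_k^+$ satisfies
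$$x_{k+1}=\bar ax_k-Lz_k^++v_k,\qquad z_{k+1}^+=(1-r_{k+1})(az_k^++v_k).\tag{1}$$

### B. Channel Model

An $n$-state channel $\mathcal C$ consists of column-stochastic matrices $\mathbf P_0,\mathbf P_1$ and a vector $\mathbf e\in[0,1]^n$. If its state is $\gamma_k=i$, then $\gamma_{k+1}$ has law $\mathbf P_{t_k}\boldsymbol\delta_i$. Independently, a transmitted packet arrives with probability $d_i:=1-e_i$. The channel's randomness is independent of the noise and of any randomization by the sensor. With $\mathbf E:=\operatorname{diag}(\mathbf e)$, define
$$\mathbf A_0:=\mathbf P_0,\qquad \mathbf A_1:=\mathbf P_1\mathbf E,\qquad \mathbf A_\sigma:=\mathbf A_{\sigma_{|\sigma|}}\cdots\mathbf A_{\sigma_1}.$$
Then $\mathbf 1^T\mathbf A_\sigma\boldsymbol\delta_i$ is the probability that the decisions $\sigma$, applied from state $i$, produce no reception. In particular, $\|\mathbf A_\sigma\|\le1$. Duplicating a state leaves these norms unchanged, so $n$-state channels include those with fewer states.

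### C. Sensor's Information Pattern

Each reception at a timestep $k\ge1$ is acknowledged together with $\gamma_k$. A *policy* chooses $t_k$ as a measurable function of the plant states up to $k$, the past decisions, the past acknowledgments and a private random seed. Event-triggered and learning policies are thus allowed. We depart from [1] in one convention: no channel state is reported at timestep $0$, and $\gamma_1$ is arbitrary.

### D. Control Objective

A policy *stabilizes* the plant over $\mathcal C$ if $\sup_k\mathbb E[x_k^2]<\infty$ for all $x_0$ and $\gamma_1$. Our converses rule out even this property. Our designs achieve the stronger objective of [1],
$$\mathbb E[x_k^2]\le\max\{c^{2k}x_0^2,B\}\quad\text{for all }k,\ x_0,\ \gamma_1,\tag{2}$$
for any $c^2\in(\bar a^2,1)$ and some finite $B$, which may depend on the channel.

## III. Reduction of Policies to Schedules

Define the *outage exponent* of a schedule, and its best value, by
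$$\eta(\mathcal C,w):=\liminf_{k\to\infty}-\frac1k\log\|\mathbf A_{w[k]}\|,\qquad \eta^*(\mathcal C):=\sup_w\eta(\mathcal C,w).$$
If a word $\sigma$ produces a reception with probability at least $p$ from every state, then repeating it shows that
$$\eta^*(\mathcal C)\ge p/|\sigma|.\tag{3}$$
Let $\mathcal T_w$ be the policy that restarts $w$ after each reception. That is, $t_k=w_{k-R_k}$, where $R_k$ is the last reception time before $k$. The following lemma shows that such policies are the only ones we need to consider. It is proved in the Appendix, as are the other auxiliary results.

**Lemma III.1** (Policies and schedules).

(a) *If $\eta(\mathcal C,w)>\log a^2$, then for every $c^2\in(\bar a^2,1)$ the policy $\mathcal T_w$ achieves (2) over $\mathcal C$ with a finite $B$.*

(b) *If one policy stabilizes the plant over every channel in a finite family, then one schedule $w$ satisfies $\eta(\mathcal C,w)\ge\log a^2$ for every channel in that family.*

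The reason for (b) is that the first outage may be arbitrarily long, and during it the sensor sees the same history on every channel.

For a single known channel, the lemma gives the critical gain $a_*:=e^{\eta^*/2}$, which is our benchmark. For $\theta>0$, let $\Phi_n(\theta)$ be the supremum of $\log a^2$ over the gains for which *one* policy stabilizes the plant over *all* $n$-state channels with $\eta^*\ge\theta$. If the policy could depend on the channel, this supremum would be $\theta$.

Our converses use channels in which only one state can deliver a packet, with probability $d<1$. Drive such a channel by $w$ from any initial state, and let $N_k$ count the transmissions made in the delivering state during the first $k$ steps. Jensen's inequality gives $\|\mathbf A_{w[k]}\|\ge\mathbb E[(1-d)^{N_k}]\ge(1-d)^{\mathbb E[N_k]}$. Hence
$$-\log\|\mathbf A_{w[k]}\|\le\frac d{1-d}\,\mathbb E[N_k].\tag{4}$$

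## IV. Two-State Channels

In this section, we show that the best uniform guarantee for two states is one third of the known-channel exponent.

### A. The Schedule and Its Performance Guarantee

Let $w^{(2)}$ be the concatenation of the blocks $1^m(01)^m$ for $m=1,2,\dots$, that is,
$$w^{(2)}=1\,01\;\;11\,0101\;\;111\,010101\cdots.$$
The next inequality explains why these two patterns suffice.

**Proposition IV.1** (Lower bound for products of two matrices). *Let $\mathbf F,\mathbf G$ be nonnegative $2\times2$ matrices with $\rho(\mathbf F)=\rho(\mathbf G)=1$. Every product $\mathbf X$ of $k$ factors from $\{\mathbf F,\mathbf G\}$ satisfies $\rho(\mathbf X)\ge\min\{1,\rho(\mathbf{FG})\}^k$.*

**Theorem IV.2** (Cube-root guarantee). *Every two-state channel satisfies $\eta(\mathcal C,w^{(2)})\ge\eta^*(\mathcal C)/3$. Thus $\mathcal T_{w^{(2)}}$ achieves (2), with a finite $B$, whenever $|a|<a_*^{1/3}$.*

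*Proof.* Let $\rho_1:=\rho(\mathbf A_1)$ and $\rho_{01}:=\rho(\mathbf A_1\mathbf A_0)$. Both are at most $1$, so the result follows from two claims.

*Claim (a):* $\eta^*(\mathcal C)\le-\log\min\{\rho_1,\rho_{01}\}$.

*Claim (b):* $\eta(\mathcal C,w^{(2)})\ge-\frac13\log(\rho_1\rho_{01})$.

Claim (a) is trivial if $\rho_1=0$. Otherwise, Proposition IV.1 with $\mathbf F=\mathbf A_0$ and $\mathbf G=\mathbf A_1/\rho_1$ gives, for $|\sigma|=k$,
$$\|\mathbf A_\sigma\|\ge\rho(\mathbf A_\sigma)\ge\rho_1^k\min\{1,\rho_{01}/\rho_1\}^k=\min\{\rho_1,\rho_{01}\}^k.$$

For Claim (b), fix $\lambda>\rho_1\rho_{01}$. Block $m$ has length $3m$. By Gelfand's formula, its matrix has norm at most $\lambda^m$ for all large $m$. Complete blocks cover all but $O(\sqrt k)$ of the first $k$ symbols, so $\eta(\mathcal C,w^{(2)})\ge-\frac13\log\lambda$. Now let $\lambda\downarrow\rho_1\rho_{01}$. ∎

### B. Optimality of the Cube Root

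**Theorem IV.3** (Sharpness for two states). *We have $\Phi_2(\theta)\ge\theta/3$ for all $\theta>0$, and $\Phi_2(\theta)/\theta\to1/3$ as $\theta\to0$.*

*Proof.* The lower bound is Theorem IV.2. For the upper bound, fix $\varepsilon\in(0,1)$ and consider three channels, each with a good and a bad state. Only the good state delivers packets. The state is unchanged except as listed.

| Channel | Effect of silence | Effect of a transmission | $d$ |
|---|---|---|---|
| $\mathcal C_1$ | becomes bad | bad becomes good w.p. $\varepsilon$ | $\varepsilon^2$ |
| $\mathcal C_2$ | becomes good | good becomes bad w.p. $\varepsilon$ | $\varepsilon^2$ |
| $\mathcal C_3$ | bad becomes good w.p. $\varepsilon$ | becomes bad | $\varepsilon$ |

*Claim (a):* $\eta^*(\mathcal C_i)\ge(1-o(1))\varepsilon^2$ as $\varepsilon\to0$, for each $i$.

*Claim (b):* $\sum_{i=1}^3\eta(\mathcal C_i,w)\le\varepsilon^2/(1-\varepsilon)$ for every schedule $w$.

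Given the claims, we can choose $\varepsilon^2=(1+o(1))\theta$ so that all three channels have $\eta^*\ge\theta$. Lemma III.1(b) then gives $\Phi_2(\theta)\le(1+o(1))\theta/3$.

For Claim (a), note that $\rho(\mathbf A_1)=1-\varepsilon^2$ on $\mathcal C_1$. Let $\ell=\lceil\varepsilon^{-1/2}\rceil$. From either state, the word $01^\ell$ on $\mathcal C_2$ and the word $0^\ell1$ on $\mathcal C_3$ produce a reception with probabilities at least
$$(1-\varepsilon)^\ell\big(1-(1-\varepsilon^2)^\ell\big)\quad\text{and}\quad\varepsilon\big(1-(1-\varepsilon)^\ell\big),$$
respectively. Both are $(1-o(1))(\ell+1)\varepsilon^2$, and (3) applies.

For Claim (b), start $\mathcal C_2$ in the good state and the others in the bad state. Let $w[k]$ contain $k_1$ ones and $k_0$ zeros. The state processes of $\mathcal C_1$ and $\mathcal C_2$ have the same law once good and bad are exchanged. Hence their values of $\mathbb E[N_k]$ sum to $k_1$. On $\mathcal C_3$, each transmission in the good state requires a separate recovery during silence, so $\mathbb E[N_k]\le\varepsilon k_0$. Summing (4) over the three channels gives at most $\varepsilon^2(k_1+k_0)/(1-\varepsilon)$, which proves the claim. ∎

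**Remark IV.4** (A numerical illustration). All three channels have $\rho_1\rho_{01}=1-\varepsilon^2$. Take $\varepsilon=0.7$ and the gain $a=1.1$ simulated in [1]. Then $a^6\rho_1\rho_{01}<0.91$, so $\mathcal T_{w^{(2)}}$ stabilizes the plant over each of them. In contrast, $\rho(\mathbf P_1\mathbf E)=1$ on $\mathcal C_2$ and $\mathcal C_3$, so the condition of [1] fails there for every unstable plant. •

## V. Channels With Any Number of States

We now design one schedule for all finite channels, in two steps. First we show that each channel has a short effective word. Then we show that polylogarithmically many words of that length serve all channels of a given size. The section ends with the converse.

### A. Short Words and Their Robustness

**Lemma V.1** (Short effective words). *For each $n$ there is an integer $b_n\ge1$ such that every $n$-state channel has the following properties.*

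(a) *If $\eta^*\ge1/h$ for an integer $h\ge1$, then some word of length $b_nh$ has $\|\mathbf A_\sigma\|\le1/4$.*

(b) *Some word of length $2^n$ has $\|\mathbf A_\sigma\|\le n2^ne^{-\eta^*}$.*

A direct coupling bounds the effect of a relative parameter error $\varepsilon$ over $T$ steps by $O(\varepsilon T)$. The next lemma replaces $T$ by a power of
$$\Lambda:=3+2\log\big(2T(T+1)\big).$$

**Lemma V.2** (Sensitivity to the channel parameters). *Consider two $n$-state channels. Suppose that all corresponding entries $p,p'$ of their arrays $\mathbf A_0,\mathbf A_1,\mathbf d$ satisfy $|p-p'|\le\varepsilon\min\{p,p'\}+\tau$. Then every word of length $T$ satisfies*
$$\big|\,\|\mathbf A_\sigma\|-\|\mathbf A'_\sigma\|\,\big|\le2\varepsilon\Lambda^n+(n+1)T\tau.$$

### B. The Universal Schedule

For $n\ge1$ and $j\ge0$, set
$$T=b_n2^j,\qquad\varepsilon=\frac1{32\Lambda^n},\qquad\tau=\frac1{16(n+1)T}.$$
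Cover $[0,1]$ by $[0,\tau)$ and the intervals $[\tau(1+\varepsilon)^l,\tau(1+\varepsilon)^{l+1})$, $l\ge0$. Put two $n$-state channels in the same *cell* if corresponding entries of $\mathbf A_0,\mathbf A_1,\mathbf d$ lie in the same intervals. In each nonempty cell, choose a representative channel and a word of length $T$ that minimizes $\|\mathbf A_\sigma\|$ for it. Let $\sigma_{n,j}$ be the concatenation of these words. When $j=0$, also append all words of length $2^n$.

The weights $\omega_{n,j}:=1/[n(n+1)(j+1)(j+2)]$ sum to one. The schedule $w^\circ$ consists of stages $s=1,2,\dots$. Stage $s$ contains $\lfloor s\omega_{n,j}/|\sigma_{n,j}|\rfloor$ copies of each $\sigma_{n,j}$ and is padded with ones to length $s$.

**Theorem V.3** (Performance guarantee of the universal schedule). *Let $\kappa_n:=n(n+1)(2n+1)+2$. There are constants $\Gamma_n>0$ such that every $n$-state channel with $\eta^*>0$ satisfies*
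$$\eta(\mathcal C,w^\circ)\ge\frac{\Gamma_n\,\eta^*}{\log^{\kappa_n}(e+1/\eta^*)}.$$
*Thus $\mathcal T_{w^\circ}$ achieves (2), with a finite $B$, whenever $\log a^2$ is less than the right-hand side.*

*Proof.* We first establish two properties of $\sigma_{n,j}$.

*Claim (a):* If $\eta^*\ge2^{-j}$, then $\|\mathbf A_{\sigma_{n,j}}\|\le1/2$.

*Claim (b):* $|\sigma_{n,j}|=O_n\big(2^j(j+1)^{\kappa_n-2}\big)$.

By Lemma V.2, the norm associated with a word of length $T$ varies by at most $1/8$ within a cell. By Lemma V.1(a), some such word has norm at most $1/4$ for $\mathcal C$. The word chosen for the cell of $\mathcal C$ therefore has norm at most $3/8$ for the representative, and at most $1/2$ for $\mathcal C$. The other factors of $\mathbf A_{\sigma_{n,j}}$ have norm at most one. This proves Claim (a).

Both $\Lambda$ and $\log(1/\tau)$ are $O_n(j+1)$, so $O_n((j+1)^{n+1})$ intervals cover $[0,1]$. There are $2n^2+n$ entries, and $(n+1)(2n^2+n)=\kappa_n-2$. This proves Claim (b).

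For fixed $n$ and $j$, the prefix $w^\circ[k]$ contains at least $(1-o(1))k\omega_{n,j}/|\sigma_{n,j}|$ disjoint copies of $\sigma_{n,j}$. Therefore
$$\eta(\mathcal C,w^\circ)\ge\frac{\omega_{n,j}}{|\sigma_{n,j}|}\log\frac1{\|\mathbf A_{\sigma_{n,j}}\|}.\tag{5}$$
If $\eta^*\le1$, use (5) and the claims with $j=\lceil\log_2(1/\eta^*)\rceil$. If $1<\eta^*\le2\log(n2^n)$, use them with $j=0$. For larger $\eta^*$, Lemma V.1(b) gives $\|\mathbf A_{\sigma_{n,0}}\|\le e^{-\eta^*/2}$, and (5) with $j=0$ completes the proof. ∎

### C. Necessity of a Logarithmic Loss

**Theorem V.4** (Price of an unknown channel). *Let $n\ge3$ and $q:=\lfloor(n-1)/2\rfloor$. There is a constant $\Gamma_n'$ such that, for all sufficiently small $\theta>0$,*
$$\frac{\Gamma_n\,\theta}{\log^{\kappa_n}(e+1/\theta)}\le\Phi_n(\theta)\le\frac{\Gamma_n'\,\theta}{\log^{q}(1/\theta)}.$$
*In particular, $\Phi_n(\theta)/\theta\to0$, so no fixed positive power of $a_*$ can be guaranteed on all $n$-state channels.*

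*Proof.* The lower bound follows from Theorem V.3. For the upper bound, we build channels that test the lengths of $q$ consecutive bursts of transmissions. Fix an integer $J\ge1$ and let $d=4^{-J}$. Choose
$$m_1,\dots,m_{q-1}\in\{2,4,\dots,2^J\},\qquad m_q\in\{2^{J+1},2^{J+2},\dots,2^{2J}\}.$$
Each of these $J^q$ choices $\mathbf m$ defines a channel $\mathcal C_{\mathbf m}$. Its $2q+1\le n$ states are $\mathrm{wait}_i$ and $\mathrm{ready}_i$, for $1\le i\le q$, and $\mathrm{lost}$.

- A transmission moves $\mathrm{wait}_i$ to $\mathrm{ready}_i$, and $\mathrm{ready}_i$ to $\mathrm{lost}$, each with probability $1/m_i$. Otherwise it leaves the state unchanged.
- Silence moves $\mathrm{ready}_i$ to $\mathrm{wait}_{i+1}$ for $i<q$, and every other state to $\mathrm{wait}_1$.
- Only $\mathrm{ready}_q$ delivers packets, with probability $d$.

*Claim (a):* $\eta^*(\mathcal C_{\mathbf m})\ge de^{-q}/(16q)$.

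*Claim (b):* $\sum_{\mathbf m}\eta(\mathcal C_{\mathbf m},w)\le2\cdot4^qd$ for every schedule $w$.

Take the largest $J$ with $4^{-J}e^{-q}/(16q)\ge\theta$. The claims and Lemma III.1(b) give $\Phi_n(\theta)\le2\cdot4^q4^{-J}/J^q$, which is the stated bound.

To prove the claims, note that $\ell$ transmissions lead from $\mathrm{wait}_i$ to $\mathrm{ready}_i$ with probability $\phi(\ell,m_i)$, where
$$\phi(\ell,m):=\frac\ell m\Big(1-\frac1m\Big)^{\ell-1}.$$

For Claim (a), use the word $00\,1^{m_1}0\,1^{m_2}\cdots0\,1^{m_q}$, whose length is at most $2qm_q$. Its first two symbols send every state to $\mathrm{wait}_1$. Each of the first $q-1$ tests is passed with probability $\phi(m_i,m_i)\ge1/e$. The state is then $\mathrm{ready}_q$ throughout the second half of the last burst with probability at least $1/(2e)$. In that case a packet arrives with probability at least $1-(1-d)^{m_q/2}\ge dm_q/4$, because $dm_q\le1$. Now apply (3).

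For Claim (b), let $m\ge2$ and $y=\ell/m$. Then $\phi(\ell,m)\le2ye^{-y}\le4\int_{y/2}^ye^{-s}\,\mathrm ds$. Hence
$$\sum_{m\in\{2,4,8,\dots\}}\phi(\ell,m)\le4\quad\text{for all }\ell\ge0.\tag{6}$$
Split $w$ into possibly empty bursts of ones, of lengths $\ell_1,\ell_2,\dots$, separated by single zeros. Start the channel in $\mathrm{wait}_1$. The $(t+1)$th transmission of burst $p$ cannot occur in $\mathrm{ready}_q$ if $p<q$. If $p\ge q$, it does so with probability at most
$$\phi(t,m_q)\prod_{i<q}\phi(\ell_{p-q+i},m_i).$$
By (6), these probabilities sum over $\mathbf m$ to at most $4^q$. Thus $\sum_{\mathbf m}\mathbb E[N_k]\le4^qk$, and (4) proves the claim. ∎

## VI. Conclusion

We have measured the cost of not knowing an action-dependent Markov channel when stabilizing a scalar plant with the controller of [1]. For two states, the best uniform guarantee is the cube root of the critical gain. For each fixed $n\ge3$, the worst-case loss in outage exponent is unbounded but only polylogarithmic. We have not determined its exact degree, which lies between $\lfloor(n-1)/2\rfloor$ and $n(n+1)(2n+1)+2$. The schedule $w^\circ$ also has very large constants, and a practical version of it remains to be found.

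## Appendix: Proofs of Auxiliary Results

### Proof of Lemma III.1

(a) Under $\mathcal T_w$, the receptions are independent of the noise. The last reception up to timestep $k$ is at $k-\ell$ with probability at most $\|\mathbf A_{w[\ell]}\|$. By (1),
$$\mathbb E[(z_k^+)^2]\le\frac M{a^2-1}\sum_{\ell\ge1}a^{2\ell}\|\mathbf A_{w[\ell]}\|<\infty.$$
Since $|\bar a|<1$, it follows from (1) that $x_k-\bar a^kx_0$ has mean zero and second moment at most some $B'$, uniformly in $k$, $x_0$ and $\gamma_1$. Set $B=B'/(1-\bar a^2/c^2)$. For $k\ge1$,
$$\mathbb E[x_k^2]\le\frac{\bar a^2}{c^2}\,c^{2k}x_0^2+\Big(1-\frac{\bar a^2}{c^2}\Big)B,$$
which implies (2).

(b) Take $x_0=0$ and run the policy on the history in which no further packet arrives. The plant state is then $y_k=\sum_{i<k}a^{k-1-i}v_i$. The decisions form a random schedule $W$ that depends only on the noise and the seed. On any channel, the true trajectory agrees with this one until the first reception. Therefore
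$$\mathbb E[x_{k+1}^2]\ge\mathbb E\big[y_{k+1}^2\,\mathbf 1^T\mathbf A_{W[k]}\boldsymbol\delta_{\gamma_1}\big].$$
Summing over $\gamma_1$ shows that $\mathbb E[y_{k+1}^2\|\mathbf A_{W[k]}\|]$ is bounded. Hence, almost surely,
$$\sum_{k\ge1}k^{-2}y_{k+1}^2\|\mathbf A_{W[k]}\|<\infty$$
for all channels in the family. The martingale $a^{-k}y_k$ converges almost surely and in mean square, and its limit has positive variance. Choose a realization for which the limit is nonzero and all these series converge. Its schedule has the required property. ∎

### Proof of Proposition IV.1

By continuity, we may assume that $\mathbf F$ and $\mathbf G$ are positive and invertible. Write
$$\mathbf F=\mu\mathbf I+(1-\mu)\boldsymbol\Pi_F,\qquad\mathbf G=\nu\mathbf I+(1-\nu)\boldsymbol\Pi_G,$$
where $\boldsymbol\Pi_F,\boldsymbol\Pi_G$ are the positive rank-one Perron projections and $0<|\mu|,|\nu|<1$. By symmetry, assume $\mu\le\nu$. Let $\mathbf X$ contain $i$ factors $\mathbf F$ and $j$ factors $\mathbf G$. Put $\varrho:=\rho(\mathbf{FG})$ and $s:=1-\operatorname{tr}(\boldsymbol\Pi_F\boldsymbol\Pi_G)<1$.

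*Case 1: $\nu<0$.* Here $\mathbf F^2=(1+\mu)\mathbf F-\mu\mathbf I$ is a convex combination of $\mathbf F$ and $\mathbf I$, and similarly for $\mathbf G^2$. Removing squares repeatedly writes $\mathbf X^N$ as a convex combination of alternating products. Each is $(\mathbf{FG})^p$ with $p\le Nk$, with at most one extra factor on either side. By positivity, its entries sum to at least a fixed positive multiple of $\varrho^p\ge\min\{1,\varrho\}^{Nk}$. Taking $N$th roots and letting $N\to\infty$ settles this case.

From now on, $\nu>0$. Let $\alpha_l:=\operatorname{tr}(\boldsymbol\Pi_G\mathbf F^l)=1-s+s\mu^l$. Expand each factor $\mathbf G$ of $\mathbf X^N$ and use $\boldsymbol\Pi_G\mathbf F^l\boldsymbol\Pi_G=\alpha_l\boldsymbol\Pi_G$. This gives
$$\operatorname{tr}(\boldsymbol\Pi_G\mathbf X^N)\in\operatorname{conv}\{\alpha_{l_1}\cdots\alpha_{l_p}:\ l_1+\dots+l_p=Ni\}.\tag{7}$$
Also, $\rho(\mathbf X)\ge\limsup_N\operatorname{tr}(\boldsymbol\Pi_G\mathbf X^N)^{1/N}$.

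*Case 2: $s\le0$.* Every $\alpha_l$ is at least one, so (7) gives $\rho(\mathbf X)\ge1$.

In the remaining cases, $0<s<1$. In an eigenbasis of $\mathbf G$, the matrix $\boldsymbol\Pi_F$ has diagonal entries $1-s$ and $s$. Its off-diagonal entries therefore have product $s(1-s)>0$. After rescaling one basis vector, $\mathbf G=\operatorname{diag}(1,\nu)$ and $\mathbf F$ is symmetric. The diagonal entries of $\mathbf F$ are $\alpha:=\alpha_1\in(0,1)$ and $\alpha':=1+\mu-\alpha$. The characteristic polynomial of $\mathbf F\operatorname{diag}(1,\tau)$ is
$$\chi_\tau(x)=x(x-\alpha)-\tau(\alpha'x-\mu),\qquad\text{with }\ \chi_\tau(1)=(1-\alpha)(1-\tau).$$

*Case 3: $\mu>0$.* Jensen's inequality gives $\alpha_l\ge\alpha^l$, so $\rho(\mathbf X)\ge\alpha^i$ by (7). Exchanging the two matrices gives $\rho(\mathbf X)\ge\beta^j$, where $\beta:=1-s(1-\nu)$.

The roots of $\chi_\nu$ are $\varrho$ and $\varrho'=\mu\nu/\varrho$. They satisfy $(1-\varrho)(1-\varrho')=s(1-\mu)(1-\nu)>0$, and their product is less than one. Hence both are less than one, and $\varrho'\ge\mu\nu$. Thus
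$$\frac1{1-\varrho}\le\frac{1-\mu\nu}{s(1-\mu)(1-\nu)}=\frac1{1-\alpha}+\frac1{1-\beta}-\frac1s.$$
With $\xi(x):=x/(1-x)$, this implies $\xi(\varrho)\le\xi(\alpha)+\xi(\beta)$. For $0<x<1$,
$$\frac1{\log(1/x)}=\int_0^1\xi(x)^{1-y}\big(1+\xi(x)\big)^y\,\mathrm dy.$$
As a function of $\xi$, the right-hand side is increasing, concave and zero at zero, and hence subadditive. Consequently,
$$\frac1{\log(1/\varrho)}\le\frac1{\log(1/\alpha)}+\frac1{\log(1/\beta)}.$$
If $\rho(\mathbf X)<1$, multiply this by $\log(1/\rho(\mathbf X))$. The right-hand side becomes at most $i+j=k$, so $\rho(\mathbf X)\ge\varrho^k$.

*Case 4: $\mu<0$.* We may assume $i\ge1$. After a cyclic shift, $\mathbf X=\prod_l\mathbf F\mathbf G^{m_l}$ with $m_l\ge0$ and $\sum_lm_l=j$. Let $\varrho_m:=\rho(\mathbf F\mathbf G^m)$, so that $\varrho_0=1$ and $\varrho_1=\varrho$. It suffices to prove two claims.

*Claim (a):* $\rho(\mathbf X)\ge\prod_l\varrho_{m_l}$.

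*Claim (b):* $\varrho_m\ge\varrho^m$ for $m\ge1$.

Consider the quadratic form $Q(\mathbf y)=\mathbf y^T\mathbf F^{-1}\mathbf y$. The matrix $\mathbf F\mathbf G^m$ is self-adjoint for $Q$. Its eigenvalues are $\varrho_m$ and a negative number of smaller modulus. An eigenvector with eigenvalue $\lambda$ has $Q(\mathbf y)=\mathbf y^T\mathbf G^m\mathbf y/\lambda$, which has the sign of $\lambda$. Expanding in this $Q$-orthogonal eigenbasis gives $Q(\mathbf F\mathbf G^m\mathbf y)\ge\varrho_m^2Q(\mathbf y)$ for all $\mathbf y$. Hence $Q(\mathbf X^N\mathbf y)\ge\prod_l\varrho_{m_l}^{2N}Q(\mathbf y)$. Choosing $Q(\mathbf y)>0$ and letting $N\to\infty$ proves Claim (a).

For Claim (b), note that $\alpha'x-\mu>0$ on $[0,1]$, since its endpoint values are $-\mu$ and $1-\alpha$. So $\varrho_m$, the only positive root of $\chi_{\nu^m}$, lies in $(\alpha,1]$. For $x=e^y\in(\alpha,1]$, let
$$g(y):=\log\frac{x(x-\alpha)}{\alpha'x-\mu},\qquad\text{so that}\qquad g''(y)=-\frac{\alpha x}{(x-\alpha)^2}+\frac{\alpha'\mu x}{(\alpha'x-\mu)^2}.$$
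If $\alpha'\ge0$, then $g''\le0$. If $\alpha'<0$, then $\alpha'\mu\le|\alpha'|\le\alpha$ and $\alpha'x-\mu\ge1-\alpha\ge x-\alpha$, so again $g''\le0$. Since $g(0)=0$ and $g(\log\varrho_m)=m\log\nu$, concavity gives $g(\frac1m\log\varrho_m)\ge\log\nu$. Equivalently, $\chi_\nu(\varrho_m^{1/m})\ge0$, so $\varrho_m^{1/m}\ge\varrho$. ∎

### Proof of Lemma V.1

(a) Let $\mathcal S_j$ be the set of states from which some word of length $jh$ produces a reception with probability at least $(2n)^{-j}$. These sets increase with $j$, and $\mathcal S_0$ is empty.

Suppose that $\mathcal S_{j+1}=\mathcal S_j$ omits some state. Start outside $\mathcal S_j$ and apply any word of length $h$. Consider the event of a reception and, for each $i\in\mathcal S_j$, the event of ending in $i$ without a reception. There are at most $n$ such events. Each has probability less than $1/(2n)$, since otherwise the starting state would belong to $\mathcal S_{j+1}$. So, with probability more than $1/2$, there is no reception and the final state is again outside $\mathcal S_j$. Iterating gives $\eta^*\le(\log2)/h$, a contradiction. Hence $\mathcal S_n$ contains every state.

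Now build $\sigma$ greedily. Choose a state at which $\mathbf A_\sigma\mathbf 1$ is largest, and append that state's word of length $nh$. This multiplies $\mathbf 1^T\mathbf A_\sigma\mathbf 1$ by at most $1-(2n)^{-n}/n$. Starting from the value $n$, we reach $1/4$ after a number of rounds that depends only on $n$.

(b) We may assume $\eta^*>0$. Fix $0<\theta<\eta^*$, and call an entry of $\mathbf A_0$ or $\mathbf A_1$ *heavy* if it is at least $e^{-\theta}$. If every word admitted a path of heavy entries, we would have $\eta^*\le\theta$. So some word admits none. Along a shortest such word, the sets of endpoints of heavy paths are distinct, so its length is less than $2^n$. Extend it to length $2^n$. Avoiding reception then requires a transition that is not heavy on one of these steps, which has probability at most $n2^ne^{-\theta}$. There are finitely many words of this length, so we may let $\theta\uparrow\eta^*$. ∎

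### Proof of Lemma V.2

We first bound the variation of a supermartingale that takes few values. Consider a time-inhomogeneous Markov chain $X_t$ with at most $T$ steps and at most $m$ states at each time. Let $K_t(j|i)$ be its kernels and $\pi_t$ its marginals. Call functions $f_t$ with values in $[0,1]$ *superharmonic* if $\sum_jK_t(j|i)f_{t+1}(j)\le f_t(i)$ for all $t$ and $i$, and *harmonic* if equality holds. Let
$$U(f):=\sum_t\mathbb E\big[(f_{t+1}(X_{t+1})-f_t(X_t))^+\big].$$
Let $V_m$ be the supremum of $U(f)$ over all such chains and all superharmonic $f$. The corresponding expected downward variation is at most $V_m+1$. Set $H:=T(T+1)$.

*Claim (a):* For $m\ge2$ and harmonic $f$,
$$U(f)\le\big(1+2(V_{m-1}+1)\log(2H)\big)\,\mathbb E[f_0(X_0)]+T/H.$$

*Claim (b):* $V_m+1\le\Lambda^{m-1}$.

To prove Claim (a), let $g_t:=f_t-\min f_t$ and $\beta_t:=\min f_t-\min f_{t+1}\ge0$. Wherever the denominator is positive, define the stochastic kernel
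$$\tilde K_t(j|i):=\frac{K_t(j|i)\,g_{t+1}(j)}{g_t(i)+\beta_t}.$$
The measures $\zeta_t(i):=\pi_t(i)g_t(i)$ satisfy $\zeta_{t+1}=\tilde K_t(\zeta_t+\beta_t\pi_t)$. They are therefore weighted sums of the marginals of chains with kernels $\tilde K$. One chain starts at time $0$ with mass $\mathbb E[g_0(X_0)]$, and one starts at each time $t+1$ with mass $\beta_t$. The total mass, and in particular $\sum_t\beta_t$, is at most $\mathbb E[f_0(X_0)]$.

These chains stay in the sets $\{g_t>0\}$, which have at most $m-1$ states. On these sets, $\sum_j\tilde K_t(j|i)/g_{t+1}(j)\le1/g_t(i)$. Hence $\varphi_t^s:=\min\{1,1/(sg_t)\}$ is superharmonic for $\tilde K$, for every $s>0$.

Since $f_{t+1}(j)-f_t(i)\le g_{t+1}(j)-g_t(i)$, the $t$th term of $U(f)$ is at most
$$\beta_t+\sum_{i,j}\zeta_t(i)\tilde K_t(j|i)\Big(1-\frac{g_t(i)}{g_{t+1}(j)}\Big)^+,\tag{8}$$
where the sum is over states at which $g$ is positive. The states with $g_t(i)<1/H$ together contribute at most $1/H$ to this sum. For the others,
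$$\Big(1-\frac{g_t(i)}{g_{t+1}(j)}\Big)^+\le2\int_1^{2H}\big(\varphi_t^s(i)-\varphi_{t+1}^s(j)\big)^+\,\frac{\mathrm ds}s,$$
because integration over $[1/g_t(i),2/g_t(i)]$ alone gives equality. Insert this in (8) and sum over $t$. For each $s$, the expected downward variation of $\varphi^s$ is at most $V_{m-1}+1$ per unit of mass. This proves Claim (a).

For Claim (b), let $f$ be superharmonic. Put $\psi_l(i):=f_l(i)-\sum_jK_l(j|i)f_{l+1}(j)$, with $\psi_l:=f_l$ at the final time. The functions $f_t^{(l)}(i):=\mathbb E[\psi_l(X_l)\mid X_t=i]$, $t\le l$, are harmonic with values in $[0,1]$, and $f_t=\sum_{l\ge t}f_t^{(l)}$. Therefore
$$U(f)\le\sum_lU(f^{(l)}),\qquad\sum_l\mathbb E[f_0^{(l)}(X_0)]\le1.$$
There are at most $T+1$ terms, so Claim (a) gives $V_m\le2+2(V_{m-1}+1)\log(2H)$. Thus $V_m+1\le\Lambda(V_{m-1}+1)$. Since $V_1=0$, Claim (b) follows.

Finally, adjoin to each channel an absorbing state that represents reception. The word $\sigma$ then defines stochastic kernels $K_t$ and $K_t'$ on $n+1$ states. Fix the initial state and consider the kernels $(1-\lambda)K_t+\lambda K_t'$, for $0\le\lambda\le1$. Let $\pi_t$ be their marginals, and let $f_t(i)$ be the probability of being unabsorbed at time $T$ given state $i$ at time $t$. The columns of $K_t'-K_t$ sum to zero. So the derivative in $\lambda$ of the probability of no reception is
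$$\sum_{t,i,j}\pi_t(i)\,(K_t'-K_t)(j|i)\,\big(f_{t+1}(j)-f_t(i)\big).$$
By hypothesis, $|K_t'-K_t|$ is entrywise at most $\varepsilon$ times the interpolated kernel, plus $\tau$. As $f$ is harmonic, its expected total variation is $2U(f)$, which is at most $2\Lambda^n$ by Claim (b). The derivative therefore has modulus at most $2\varepsilon\Lambda^n+(n+1)T\tau$. Integrating over $\lambda$ and maximizing over the initial state proves the lemma. ∎
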